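\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}

\begin{document}

\title{Inference of ancestral sequences under reversible models with indels and arbitrary dependence between sites in the taxon-rich setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ancestral sequence reconstruction is usually analyzed under models in which sites mutate independently. Natural selection breaks this assumption. We study time-reversible Markov models in which the rate of every substitution, insertion and deletion may depend on the whole sequence. The root is drawn from the stationary distribution. The tree is known, has height of order $h$, and has many lineages that separate close to the root.

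We give explicit estimators that use either a simulator of the model or, if the leaves were sampled at suitably staggered times, no access to the model at all. With a simulator, one of them is consistent for every reversible model under the big bang condition. Suppose further that the mean sequence length is $n$, that mutation rates per site are bounded, and that the lineages separate within distance $o(1/n)$ of the root. Then $n^{O(1+h)}$ lineages give exact recovery when there are only substitutions. With indels, $n^{O(1+hL)}$ lineages do, provided that typical sequences contain no repeated word of length $L$. The explicit bounds previously available for general chains are exponential in $n$. Both exponents are optimal up to a constant factor in the worst case over models, for $h\ge 25$ and $5\log_2 n\le L\le\sqrt n$. Without reversibility, $\exp(\Omega(n^{1/3}))$ lineages can be necessary. Finally, for single-letter mutations under bounded selection, polynomially many lineages recover the root up to an arbitrarily small constant fraction of edits, plus $O(\log n)$.
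\end{abstract}

\newpage

\section{Introduction}

\paragraph{Background}
The ancestral sequence reconstruction (ASR) problem asks for the sequence at the root of a phylogeny, given the sequences at its leaves. Exact recovery becomes possible in the \emph{taxon-rich setting} of Gascuel and Steel~\cite{GS10}, where the height stays bounded and the number of leaves grows. Fan and Roch~\cite{FR18} showed that consistency in this setting is governed by the \emph{big bang condition}, which requires many lineages to separate arbitrarily close to the root. Their general estimator is defined through the transition probabilities of the chain. For a chain with total jump rate of order $n$ on a tree of height $h$, their explicit error bound requires $e^{\Theta(nh)}$ lineages.

In a second paper~\cite{FR20}, which is the starting point of this one, Fan and Roch constructed a tractable estimator for the TKF91 model of insertions and deletions (indels)~\cite{TKF91}. It rests on a closed formula for the law of the first nucleotide. They asked whether such techniques extend to more general indel models, such as those in which several letters are inserted or deleted at once.

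The main obstacle to a general theory is dependence between sites. Under selection, the rate at which a mutation is fixed depends on the rest of the sequence, a phenomenon called \emph{epistasis}. Reversible models of this kind are well established~\cite{RJKGT03}, and there are recent ASR methods designed for epistasis~\cite{DPB25,Z26}, evaluated by simulation. In these models transition probabilities are generally intractable, a single site does not evolve as a Markov chain, and the fitness function may have exponentially many unknown parameters.

\paragraph{Our results}
We show that reversibility can take the place of independence. Our estimators extrapolate empirical frequencies backward in time, with weights that do not depend on the model. They need sequences observed at several depths. These can be produced by a simulator, or they can be leaves sampled at different dates, in which case the model may be unknown. Throughout, the root is drawn from the stationary distribution.

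Theorem~\ref{thm:cons} gives an explicit consistent estimator for every reversible model. This answers the question of~\cite{FR20} for reversible models, including those with indels of unbounded length~\cite{MLH04}.

Our main results, Theorems~\ref{thm:exact} and~\ref{thm:lower}, determine how many lineages are needed for long sequences when mutation rates per site are bounded. On a star of height $h\ge25$, in the worst case over models with sequence length $n$, the number needed for exact recovery is as follows.
\begin{center}
\begin{tabular}{ll}
Class of models & Lineages\\ \hline
reversible, substitutions only & $n^{\Theta(h)}$\\
reversible, indels, no repeat of length $L\in[5\log_2n,\sqrt n]$ & $n^{\Theta(hL)}$\\
not necessarily reversible, substitutions only & $\exp(\Omega(hn^{1/3}))$
\end{tabular}
\end{center}
The upper bounds hold on any tree whose lineages separate within distance $o(1/n)$ of the root. The lower bounds hold even if the model is known.

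For example, add to TKF91 an arbitrary fitness function in which each substitution has a bounded effect. Then $L=O(\log n)$, so for fixed $h$ the root is recovered exactly from $n^{O(\log n)}$ lineages. Theorem~\ref{thm:approx} shows that polynomially many lineages, separating at a small constant depth, recover it approximately in edit distance.

\paragraph{Further related results}
On a star, ASR with indels is a form of trace reconstruction. When letters are corrupted independently, subpolynomially many traces suffice for a random string~\cite{HPPZ}. For the deletion channel and a worst-case string, quasipolynomially many suffice~\cite{BVW26} and superpolynomially many are necessary~\cite{OAI26}. These results concern a known channel acting independently on the letters, and we do not improve on them in that case. Xue, Legried and Fan~\cite{XLF24} identify the root together with the parameters of TKF91. Andoni et al.~\cite{ADHR12} treat deep trees with independent mutations and vanishing indel rates. Berthet and Kanade~\cite{BK18} express the sample complexity of testing between two given initial laws of a known reversible chain in terms of its spectrum.

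Several ingredients are borrowed. Selecting well-spread lineages is from~\cite{FR18}. Continuing the leaves to several future times and inverting a Vandermonde system is from~\cite{FR20}. Adding noise in order to extrapolate it away is also the principle of SIMEX~\cite{CS94} and of zero-noise extrapolation~\cite{TBG17}. Lemma~\ref{lem:extrap} is an inequality of von Golitschek~\cite{vG83} in other variables. Proposition~\ref{prop:key} is a statistical counterpart of the classical H\"older stability of the backward heat equation at positive times~\cite{Payne}. Assembling a string from its words is standard~\cite{Ukk92}.

\paragraph{Outline}
Section~\ref{sec:defs} contains the definitions, the estimators and the theorems. Section~\ref{sec:ideas} proves the estimate behind all our upper bounds. The theorems are proved in Section~\ref{sec:proofs} and discussed in Section~\ref{sec:disc}. Appendix~\ref{sec:app} bounds the probability of repeats.

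\section{Definitions and main results}\label{sec:defs}

\subsection{Reversible models of sequence evolution}

Let $\Sigma=\{A,C,G,T\}$. The length of a sequence $x$ is $|x|$. Words and substrings of a sequence are always contiguous. Logarithms are natural unless a base is shown.

\begin{definition}[Model]
A {\bf model} is a non-explosive continuous-time Markov chain on a set $\cS$ of finite sequences over $\Sigma$, with finite total jump rate at each state, together with a stationary distribution $\pi$ of full support. We write $q(x,y)$ for its rates and $P_t$ for its transition operator. The model is {\bf reversible} if $\pi(x)q(x,y)=\pi(y)q(y,x)$ for all $x,y$.
\end{definition}

The \emph{mean length} of a model is $\sum_x\pi(x)|x|$. We say that $x$ has an \emph{$L$-repeat} if some word of length $L$ occurs at two different, possibly overlapping, positions of $x$. Let
\[
R_L=\pi\{x: x\text{ has an $L$-repeat}\}.
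\]
Some of our results use the following assumptions. The symbols $\lm$ and $\rmk$ mark the two ends of a sequence.

\begin{assumption}[Bounded mutation rate]\label{a:rate}
For every $x\in\cS$ and every word $w$ of $\lm x\rmk$, the total rate of jumps from $x$ to sequences $y$ such that $w$ is not a word of $\lm y\rmk$ is at most $|w|$.
\end{assumption}

After a choice of time unit, this holds whenever each letter is altered or removed, and each pair of neighbors is separated, at a bounded rate. It allows long indels, inversions and transpositions. It places no other restriction on how the rates depend on $x$.

\begin{assumption}[Bounded selection]\label{a:sel}
There is $\theta<1$ such that under $\pi$, given the length and all letters but one, the remaining letter takes each value with probability at most $\theta$.
\end{assumption}

As an example, let $(q_0,\pi_0)$ be the TKF91 model with nucleotide frequencies at least $p_0>0$ and with substitution, insertion and deletion rates summing to at most $1$. For a fitness function $F$, set
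\[
q(x,y)=q_0(x,y)\min\{1,e^{F(y)-F(x)}\},\qquad \pi(x)\propto\pi_0(x)e^{F(x)},
\]
and suppose that $\pi$ can be normalized. This model is reversible and satisfies Assumption~\ref{a:rate}. If one substitution changes $F$ by at most $\beta$, it satisfies Assumption~\ref{a:sel} with $\theta=1-p_0e^{-\beta}$.

\subsection{Root reconstruction and staggered samples}

Let $T$ be a finite tree with root $\rho$ and positive edge lengths. We regard edges as segments, and the \emph{depth} of a point is its distance from $\rho$. The root state $X_\rho$ has law $\pi$. The chain then runs down the tree, independently along different branches, and $X_v$ denotes its state at the point $v$. The tree and the leaf states are observed, and the goal is to estimate $X_\rho$.

Let $\partial T(s)$ be the leaf set of the tree truncated at depth $s$. A sequence of trees $T^k$ satisfies the \emph{big bang condition}~\cite{FR18} if $|\partial T^k(s)|\to\infty$ for every $s>0$. Estimators are \emph{consistent} if their probability of returning $X_\rho$ tends to $1$.

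Fix $h>0$ and a spacing constant $\delta\in(0,1]$. For an integer $M\ge2$, put
\[
B=\frac{4e}{\delta},\qquad J=\left\lceil\frac{\log M}{4\log B}\right\rceil .
\]

\begin{definition}[Staggered sample]\label{def:sample}
Let $0\le s\le h/2$. A {\bf staggered sample of $M$ lineages at level $s$} consists of the states at points $v_{ij}$ of known depths $t_{ij}$, for $1\le i\le M$ and $1\le j\le J$, such that:
\begin{enumerate}
\item $h\le t_{ij}\le 2h$ and $t_{i,j+1}-t_{ij}\ge\delta h/J$;
\item the points $v_{i1},\dots,v_{iJ}$ have the same ancestor $z_i$ at depth $s$;
\item for $i\ne i'$, the paths from $\rho$ to $v_{ij}$ and to $v_{i'j'}$ share no point of depth greater than $s$.
\end{enumerate}
The points are chosen without looking at the states.
\end{definition}

There are two ways to obtain such a sample.
\begin{itemize}
\item \emph{(Simulator)} Let $T$ be any tree of height at most $h$. For $s>0$, choose one leaf below each point of $\partial T(s)$. Extend it by simulating the chain, and record the states at depths $h(1+j/J)$. This gives a staggered sample in the extended tree, with $M=|\partial T(s)|$ and $\delta=1$. On a star we may take $s=0$ and use all the leaves.
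\item \emph{(Dated leaves)} If the leaves of $T$ already contain points as in Definition~\ref{def:sample}, nothing needs to be simulated. An example is a star with $M$ leaves at each of $J$ evenly spaced depths in $[h,2h]$.
\end{itemize}

\subsection{Main results}

\paragraph{Root reconstruction algorithm}
The algorithm has a parameter $\tau\in(0,h/2]$.
\begin{itemize}
\item {\bf Step 1: Sampling.} Obtain a staggered sample of $M$ lineages at level $s$.

\item {\bf Step 2: Extrapolation.} For a set $A$ of sequences, define
\begin{equation}\label{eq:hmu}
\hmu(A)=\frac1M\sum_{i=1}^M\sum_{j=1}^J c_{ij}\,1\{X_{v_{ij}}\in A\},
\qquad
c_{ij}=\prod_{k\ne j}\frac{t_{ik}-s-\tau}{t_{ik}-t_{ij}} .
\end{equation}
The $c_{ij}$ are the Lagrange weights for extrapolation to depth $s+\tau$.

\item {\bf Step 3: Decoding.} Apply one of the following rules.
\begin{itemize}
\item \emph{Mode decoder.} Return a sampled sequence $x$ that maximizes $\hmu(\{x\})$.
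\item \emph{Site decoder} (for $\cS\subseteq\Sigma^n$). At each site $r$, return a letter $a$ that maximizes $\hmu\{x:x_r=a\}$.
\item \emph{Word decoder} (with parameter $L$). Write $\bar x=\lm^Lx\rmk$ and $A_w=\{x:w\text{ is a word of }\bar x\}$. Start from the string $\lm^L$. If $u$ is the suffix of length $L$ of the current string, append the symbol $a\in\Sigma\cup\{\rmk\}$ with $\hmu(A_{ua})>1/2$. Stop after appending $\rmk$, and remove the markers. Abort if there is not exactly one such $a$, or if $u$ has appeared before.
\end{itemize}
\end{itemize}
Steps 2 and 3 use neither $q$ nor $\pi$. The number of arithmetic operations they need is polynomial in $L$ and the size of the sample.

\paragraph{Statement of results}
Define
\begin{equation}\label{eq:eps}
\varepsilon(\tau)=(1+B^2)\,M^{-\tau/(4h\log B)},\qquad
\omega(u)=\sum_x\pi(x)\bigl(1-P_u(x,x)\bigr).
\end{equation}

\begin{theorem}[Consistency]\label{thm:cons}
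For every reversible model, the mode decoder errs with probability at most $4\omega(s+\tau)+16\varepsilon(\tau)$. With $h,\delta$ fixed and $\tau=h/(2\sqrt{1+\log M})$, it is consistent whenever $M\to\infty$ and $s\to0$. In particular, given a simulator, it is consistent on every sequence of trees of bounded height that satisfies the big bang condition, for a choice of $s$ depending only on the trees.
\end{theorem}

\begin{theorem}[Exact recovery of long sequences]\label{thm:exact}
There are $C,c>0$, depending only on $\delta$, such that the following hold for every reversible model.
\begin{enumerate}
\item[(a)] Suppose that $\cS\subseteq\Sigma^n$ and that, from every state, each site changes at rate at most $1$. With $\tau=\min\{h/2,1/8\}$, the site decoder errs at any given site with probability at most
\[
8s+CM^{-c/(1+h)} .
\]
\item[(b)] Suppose that Assumption~\ref{a:rate} holds and that the mean length is at most $n$. For any $L\ge1$, the word decoder with $\tau=\min\{h/2,1/(32L)\}$ fails to return $X_\rho$ with probability at most
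\[
8R_L+16(n+2)s+C(n+1)M^{-c/(1+hL)} .
\]
\end{enumerate}
\end{theorem}

By a union bound, (a) gives exact recovery from $n^{O(1+h)}$ lineages when $s=o(1/n)$. A condition of this kind on $s$ is unavoidable, since the tree may begin with a single edge of length $s$. Under Assumption~\ref{a:sel}, Lemma~\ref{lem:repeats}(a) in the appendix gives $R_L\le2/n$ for some $L=O(\log n)$. Part (b) then yields the following.

\begin{corollary}\label{cor}
Consider a reversible model of mean length at most $n$, where $n\ge3$, that satisfies Assumptions~\ref{a:rate} and~\ref{a:sel}. There is $C=C(\delta,\theta)$ such that, if $M\ge n^{C(1+h\log n)}$, the word decoder with $L=\lceil5\log n/\log(1/\theta)\rceil$ errs with probability at most $C(ns+1/n)$.
\end{corollary}

For approximate recovery, polynomially many lineages suffice and $s$ need not tend to $0$. We say that a model has \emph{single-letter mutations} if its jumps are substitutions, deletions and insertions of one letter, each letter is substituted or deleted at total rate at most $1$, and each gap (including the two ends) receives insertions at total rate at most $1$. These rates may depend on the whole sequence.

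\begin{theorem}[Approximate recovery]\label{thm:approx}
For every $\eta>0$ there are $s_0,C>0$, depending only on $\eta,\delta,\theta$, with the following property. Consider a reversible model with single-letter mutations that satisfies Assumption~\ref{a:sel} and has mean length at most $n$, where $n\ge3$. From a staggered sample with $s\le s_0$ and $M\ge n^{C(1+h)}$, one can compute a sequence whose edit distance to $X_\rho$ is at most $\eta|X_\rho|+C\log n$ with probability at least $1-C/n$. The decoder uses the model only through $n$ and $\theta$. For fixed $\eta$ and $\theta$, its number of operations is polynomial in $n$ and the size of the sample.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. In each case below there is a model for which, on any star with $M$ leaves all at depth at least $h$, every estimator returns $X_\rho$ with probability at most $\exp(-n^{1/5})$. The estimator may depend on the model.
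\begin{enumerate}
\item[(a)] $h\ge25$ and $M\le n^{ch}$. The model is reversible and satisfies the hypothesis of Theorem~\ref{thm:exact}(a), and each jump changes one site.
\item[(b)] $5\log_2n\le L\le\sqrt n$, $hL\ge75$ and $M\le n^{chL}$. The model is reversible, has single-letter mutations and satisfies Assumption~\ref{a:rate}. All its sequences have length at most $n$, and $R_L=0$.
\item[(c)] $h\ge25$ and $M\le\exp(chn^{1/3})$. The model is not reversible, but $\cS\subseteq\Sigma^n$, each site changes at rate at most $1$, and each jump changes at most two sites.
\end{enumerate}
\end{theorem}

\begin{remark}
One cannot dispense with both the simulator and the staggered dates. Take one site that jumps from $A$ to $C$ at rate $a$ and back at rate $1-a$, on a star with all leaves at depth $\log4$. The leaves are independent and uniform on $\{A,C\}$ both when $(a,X_\rho)=(2/3,A)$ and when $(a,X_\rho)=(1/3,C)$. Each of these roots has stationary probability $1/3$. So any estimator errs with probability at least $1/6$ in one of the two models. See~\cite{GS20} for related trade-offs between estimating the root and the rates.
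\end{remark}

\section{Key ideas in the construction of the estimators}\label{sec:ideas}

Inverting $P_t$ is unstable, because it multiplies a mode with decay rate $\lambda$ by $e^{\lambda t}$, and $\lambda$ can be of order $n$. We therefore go back only to a small positive time $\tau$. By that time the fast modes are already damped, and they can be ignored. We choose $\tau$ so small that any one letter, or any one word of length $L+1$, probably has not yet mutated. The root can then be read from the distribution at time $\tau$, even though a sequence drawn from that distribution may carry many mutations.

The first lemma says that polynomial extrapolation handles all decay rates at once.

\begin{lemma}[Extrapolating exponentials; cf.~\cite{vG83}]\label{lem:extrap}
Let $0<\tau\le t_1<\dots<t_J$ and $c_j=\prod_{k\ne j}(t_k-\tau)/(t_k-t_j)$. For every $\lambda\ge0$,
\[
\Bigl|e^{-\lambda\tau}-\sum_{j=1}^Jc_je^{-\lambda t_j}\Bigr|\le\prod_{j=1}^J\Bigl(1-\frac{\tau}{t_j}\Bigr).
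\]
\end{lemma}

\begin{proof}
The left side is the error at $\tau$ of the polynomial that interpolates $t\mapsto e^{-\lambda t}$ at $t_1,\dots,t_J$. It vanishes if $\lambda=0$. For $\lambda>0$, the Hermite--Genocchi formula for divided differences shows that it equals
\[
\prod_{j}(t_j-\tau)\int\lambda^J\exp\Bigl(-\lambda u_0\tau-\lambda\sum_{j\ge1}u_jt_j\Bigr)\,du_1\cdots du_J ,
\]
where the integral is over $u_1,\dots,u_J\ge0$ with $u_0=1-\sum_{j\ge1}u_j\ge0$. Drop the factor $e^{-\lambda u_0\tau}$ and enlarge the domain to $[0,\infty)^J$. The integral becomes $\prod_jt_j^{-1}$.
\end{proof}

\begin{lemma}[Size of the weights]\label{lem:weights}
For each $i$, we have $\sum_j|c_{ij}|\le B^J$.
\end{lemma}

\begin{proof}
Each numerator in~\eqref{eq:hmu} lies in $[0,2h]$, and $|t_{ik}-t_{ij}|\ge|k-j|\delta h/J$. Hence
\[
\sum_j|c_{ij}|\le\sum_{j=1}^J\frac{(2J/\delta)^{J-1}}{(j-1)!\,(J-j)!}
=\Bigl(\frac4\delta\Bigr)^{J-1}\frac{J^J}{J!}\le B^J. \qedhere
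\]
\end{proof}

The quantity that $\hmu$ estimates is the random probability measure
\[
\mu=\frac1M\sum_{i=1}^MP_\tau(X_{z_i},\cdot).
\]

\begin{prop}[Going back to time $\tau$]\label{prop:key}
For every reversible model and every $A\subseteq\cS$,
\[
\E\bigl[(\hmu(A)-\mu(A))^2\bigr]\le\varepsilon(\tau)\,\pi(A).
\]
Consequently, for any countable family of sets $(A_w)$,
\begin{equation}\label{eq:union}
\P\bigl[\,|\hmu(A_w)-\mu(A_w)|\ge\tfrac14\text{ for some }w\bigr]\le16\,\varepsilon(\tau)\sum_w\pi(A_w).
\end{equation}
\end{prop}

\begin{proof}
Let $f=1_A$ and $Z_i=\sum_jc_{ij}f(X_{v_{ij}})$. Given the process up to depth $s$, the $Z_i$ are independent with means $f_i(X_{z_i})$, where $f_i=\sum_jc_{ij}P_{t_{ij}-s}f$. Therefore
\begin{equation}\label{eq:bv}
\E\bigl[(\hmu(A)-\mu(A))^2\bigr]\le\frac1{M^2}\sum_i\E[Z_i^2]+\E\Bigl[\Bigl(\frac1M\sum_i(f_i-P_\tau f)(X_{z_i})\Bigr)^2\Bigr].
\end{equation}
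The state at every point has law $\pi$. By Minkowski's inequality and Lemma~\ref{lem:weights}, $\E[Z_i^2]\le B^{2J}\pi(A)\le B^2M^{1/2}\pi(A)$. So the first term of~\eqref{eq:bv} is at most $B^2M^{-1/2}\pi(A)$.

By convexity, the second term is at most $\max_i\|f_i-P_\tau f\|_{L^2(\pi)}^2$. Reversibility makes $(P_t)$ a strongly continuous semigroup of self-adjoint contractions of $L^2(\pi)$. It thus has a spectral representation $P_t=\int_{[0,\infty)}e^{-\lambda t}\,dE_\lambda$. Lemma~\ref{lem:extrap}, applied with the nodes $t_{ij}-s\in[\tau,2h]$, gives
\[
\|f_i-P_\tau f\|_{L^2(\pi)}^2\le\Bigl(1-\frac\tau{2h}\Bigr)^{2J}\pi(A)\le e^{-J\tau/h}\pi(A)\le M^{-\tau/(4h\log B)}\pi(A).
\]
Since $\tau/(4h\log B)\le1/2$, the first claim follows. Markov's inequality and a union bound give~\eqref{eq:union}.
\end{proof}

The factor $\pi(A)$ matters. There are exponentially many words of a given length, but a sequence of length $n$ contains only about $n$ of them. So~\eqref{eq:union} controls all of these words at the cost of a factor of order $n$.

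\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cons}}

By the Markov property, $\E[1-\mu(\{X_\rho\})]=\omega(s+\tau)$. Hence $\mu(\{X_\rho\})\ge3/4$ except with probability at most $4\omega(s+\tau)$. Apply~\eqref{eq:union} to the singletons, whose total mass is $1$. Outside the two exceptional events, $\hmu(\{X_\rho\})>1/2>\hmu(\{x\})$ for all $x\ne X_\rho$. This proves the error bound.

With the stated choice of $\tau$, both $\tau$ and $\varepsilon(\tau)$ tend to $0$ as $M\to\infty$. Also $\omega(u)\to0$ as $u\to0$, by dominated convergence. This gives consistency.

Under the big bang condition, let $h$ bound the heights, and let $r_k$ be the largest integer $r\ge2$ with $|\partial T^k(h/r)|\ge r$. It exists for large $k$ and tends to infinity. The choice $s=h/r_k$ gives $s\to0$ and $M\ge r_k\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Part (a)}
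Fix a site $r$. Each $X_{z_i}$ differs from $X_\rho$ at $r$ with probability at most $s$. So, except with probability at most $8s$, at least $7M/8$ of the $X_{z_i}$ agree with $X_\rho$ at $r$. In that case $\mu$ gives the correct letter mass at least $(7/8)e^{-1/8}>3/4$. Now apply~\eqref{eq:union} to the four sets $\{x:x_r=a\}$. The error probability is at most $8s+16\varepsilon(\tau)$, and $\tau/h\ge1/(8(1+h))$.

\paragraph{Part (b)}
A word of the root probably survives for time $\tau$. The difficulty is that a false continuation of it might be created elsewhere in the sequence, and Assumption~\ref{a:rate} does not prevent this from happening quickly. We use stationarity: such an event would create a repeat, and repeats are rare at every time.

\paragraph{(A) The good event}
Consider three conditions.
\begin{enumerate}
\item $X_{z_i}=X_\rho$ for at least $15M/16$ of the indices $i$.
\item $\mu\{x:x\text{ has an $L$-repeat}\}\le1/8$.
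\item $|\hmu(A_w)-\mu(A_w)|<1/4$ for all words $w$ of length $L+1$.
\end{enumerate}
Assumption~\ref{a:rate} with $w=\lm x\rmk$ bounds the total jump rate at $x$ by $|x|+2$. Thus $\P[X_{z_i}\ne X_\rho]\le(n+2)s$, and the first condition fails with probability at most $16(n+2)s$. Since $\E\mu=\pi$, the second fails with probability at most $8R_L$. The string $\bar x$ has at most $|x|+1$ words of length $L+1$, so $\sum_w\pi(A_w)\le n+1$. By~\eqref{eq:union}, the third fails with probability at most $16(n+1)\varepsilon(\tau)$.

As $\tau/h\ge1/(32(1+hL))$, it remains to show that the decoder succeeds when all three conditions hold.

\paragraph{(B) True continuations}
Let $ua$ be a word of $\bar X_\rho$, with $|u|=L$ and $a$ a single symbol. The chain leaves $A_{ua}$ at rate at most $L+1$. This follows from Assumption~\ref{a:rate}, after replacing an initial run of $\lm$ in $ua$, if there is one, by a single $\lm$. Since $(L+1)\tau\le1/16$,
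\[
\mu(A_{ua})\ge\tfrac{15}{16}\,e^{-1/16}\ge\tfrac78 .
\]
Hence $\hmu(A_{ua})>1/2$.

\paragraph{(C) False continuations}
Let $a'\ne a$. If $x\in A_{ua}\cap A_{ua'}$, then $u$ occurs twice in $\bar x$. A word of length $L$ that contains a marker occurs at most once in $\bar x$, so $x$ has an $L$-repeat. Therefore
\[
\mu(A_{ua'})\le1-\mu(A_{ua})+\tfrac18\le\tfrac14 ,
\]
and $\hmu(A_{ua'})<1/2$.

By (B) and (C), the decoder always appends the next symbol of $\bar X_\rho$. That symbol is determined by $u$, and $\bar X_\rho$ ends with its only $\rmk$, so no suffix $u$ recurs. The decoder returns $X_\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}

Let $d=\lceil\log n\rceil$ and $g=Kd$, where the integer $K\ge\max\{12,24/\eta\}$ is large enough for Lemma~\ref{lem:repeats}(b). Put
\[
s_0=\frac1{20e^4K},\qquad\tau=\min\{h/2,s_0\}.
\]
In this subsection, distance means edit distance. For $w\in\Sigma^{2g}$, let $A'_w$ be the set of sequences that have a substring within distance $d$ of $w$. Let
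\[
\cW=\{w\in\Sigma^{2g}:\hmu(A'_w)>1/2\}.
\]
Call a string \emph{admissible} if it has length at least $2g$ and all its words of length $2g$ lie in $\cW$. Admissible strings correspond to walks in the directed graph on $\cW$ that joins words overlapping in $2g-1$ letters.

The decoder returns the empty string if this graph is empty or has a cycle. Otherwise it returns a longest admissible string. Since $4^{2g}\le n^{6K}$, this takes polynomially many operations.

\paragraph{(A) Short windows change little}
Say that $y$ is \emph{close} to $x$ if every substring of $x$ of length $2g$ is within distance $d$ of a substring of $y$, and every substring of $y$ of length at most $2g+d$ is within distance $d$ of a substring of $x$. Let $(Y_u)$ be the stationary chain. We claim that
\begin{equation}\label{eq:close}
\P[Y_u\text{ is not close to }Y_0]\le3/n\qquad\text{for }u\le2s_0 .
\end{equation}

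Place a dummy letter at the left end of $Y_0$, and regard each inserted letter as a child of its left neighbor. Charge each mutation to the ancestor in $Y_0$ of the letter that is changed, is deleted, or gives birth. The descendants of an interval $I$ of $Y_0$ form a contiguous block. Its distance from the original content of $I$ is at most the number of charges to $I$.

Suppose $|I|\le4g$. Until $I$ has received $d$ charges, it receives them at rate at most $2(4g+d)\le10g$. So it receives $d$ or more by time $u$ with probability at most
\[
(10gu)^d/d!\le(10eKu)^d\le n^{-3}.
\]
Also $\P[|Y_0|>n^2]\le1/n$. A union bound over maximal such intervals shows that, with probability at least $1-3/n$, every interval of at most $4g$ positions has fewer than $d$ charges.

On this event the first requirement of closeness holds. For the second, take a substring $y'$ of $Y_u$ of length at most $2g+d$. Let $I$ be the smallest interval whose block contains it. If $|I|>4g$, then at least $4g-d-1>2g+d$ uncharged letters of $I$ lie in $y'$, which is impossible. So $|I|\le4g$, and the block of $I$ is within distance $d$ of a substring of $Y_0$. The same is then true of $y'$. This proves~\eqref{eq:close}.

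\paragraph{(B) The set $\cW$}
Write $x=X_\rho$. By~\eqref{eq:close} with $u=s+\tau$ and Markov's inequality, $\mu\{y:y\text{ is not close to }x\}\le1/4$ except with probability at most $12/n$. By~\eqref{eq:union}, $|\hmu(A'_w)-\mu(A'_w)|<1/4$ for all $w$ except with probability at most $16n^{6K}\varepsilon(\tau)$. This is at most $1/n$ when $M\ge n^{C(1+h)}$ and $C$ is large. Together with Lemma~\ref{lem:repeats}(b), this shows that the following hold with probability at least $1-15/n$.
\begin{enumerate}
\item[(i)] Every word of $x$ of length $2g$ lies in $\cW$.
\item[(ii)] Every word in $\cW$ is within distance $2d$ of a substring of $x$.
\item[(iii)] Any two substrings of $x$ with lengths in $[g-2d,g+2d]$ and distance at most $4d$ start at most $4d$ positions apart.
\end{enumerate}

\paragraph{(C) Assembly}
Assume (i)--(iii), and let $z$ be admissible. Cut $z$ into blocks $z^1,\dots,z^r$ of length $g$ and a remainder shorter than $g$. By (ii), for each $i<r$ there are positions $a_i\le b_i\le e_i$ such that $z^i$ is within $2d$ of $x[a_i,b_i)$ and $z^{i+1}$ is within $2d$ of $x[b_i,e_i)$.

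For $i\le r-2$, both $x[b_i,e_i)$ and $x[a_{i+1},b_{i+1})$ are within $2d$ of $z^{i+1}$. By (iii), $|a_{i+1}-b_i|\le4d$. Hence $a_{i+1}\ge a_i+g-6d>a_i$, and $z^i$ is within $6d$ of $x[a_i,a_{i+1})$. Concatenating, we find that $z$ is within
\[
D=6|z|/K+3g
\]
of the substring $x'=x[a_1,a_{r-1})$.

In particular $|z|\le|x|+D$, so $|z|\le2|x|+6g$ and the graph has no cycle. If $\cW$ is empty, then $|x|<2g$ by (i), and the empty string is accurate enough. Otherwise let $z$ be the output. Then $|z|\ge|x|$, because either $x$ is admissible or $|x|<2g$. It follows that $|x'|\ge|x|-D$. So the distance from $z$ to $x$ is at most
\[
2D\le24|x|/K+12g\le\eta|x|+C\log n .
\]
This completes the proof. \qed

\subsection{Two ancestors that are hard to tell apart}

The lower bounds come from a small chain that forgets one bit extremely fast, provided that it starts in one of two special states. These states are rare, but not too rare to appear somewhere in a long sequence.

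\begin{prop}[Fast forgetting]\label{prop:gadget}
For every sufficiently large $N$ there is a reversible chain on a subset of $\{0,1\}^{4N+1}$ with the following properties. Each jump changes one bit, and each bit changes at rate at most $1$. There are two states $x^+\ne x^-$ with $\pi(x^+)=\pi(x^-)\ge2^{-9N}$ and
\begin{equation}\label{eq:tv}
\|P_t(x^+,\cdot)-P_t(x^-,\cdot)\|_{\mathrm{TV}}\le e^{-Nt/8}\qquad\text{for all }t\ge25 .
\end{equation}
\end{prop}

\paragraph{Outline of proof}
The chain first records the value of a bit $b$ by choosing one of two tracks. Along the track, $b$ is pushed toward the opposite of the recorded value. The tracks then merge, which erases the record. Only one slow mode can distinguish the two initial values of $b$. We tune the strength of the push so that this mode vanishes at the initial states.

\begin{proof}
{\bf (A) The chain.} A state consists of a bit $b\in\{+1,-1\}$ and two \emph{pools} $U^+,U^-\in\{0,1\}^{2N}$. The pair of Hamming weights of the pools must lie on the boundary of the square $[0,N]^2$. The \emph{level} $j$ is the sum of these weights. For $0<j<2N$, the \emph{track} $m\in\{+1,-1\}$ is the sign of the pool with more ones. Thus, along track $m$, pool $m$ fills to weight $N$ and then the other pool does. Let $x^\pm$ be the state at level $0$ with $b=\pm1$.

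Let $\pi$ be proportional to the following weights:
\[
1\ \ (j=0),\qquad 4^j\ \ (0<j<2N,\ b=m),\qquad 9\cdot4^j\ \ (0<j<2N,\ b=-m),
\]
and $9N\cdot4^{2N}$ for $j=2N$. For a parameter $\alpha\in[0,1]$, the moves are as follows.
\begin{itemize}
\item Each zero in a pool becomes a one at rate $1$, if the result is a state. At level $0$, only pool $b$ may be used.
\item For $0<j<2N$, the bit $b$ flips from $m$ to $-m$ at rate $\alpha$.
\item The reverse of each of these moves has the rate given by detailed balance.
\end{itemize}
So $b$ flips back at rate $\alpha/9$. A permitted downward move has rate $1/4$ from levels below $2N$, and at most $1/4$ from level $2N$. At a level $j<2N$, the total upward rate is
\[
a_j=2N-j\quad(j<N),\qquad a_j=3N-j\quad(j\ge N).
\]
This exceeds $N$, while the total downward rate is at most $N/4$.

Let $\Lambda=\binom{2N}{N}^2\,4^{2N}$. Level $2N$ has total weight $18N\Lambda$. The other levels together have weight at most $20\binom{2N}{N}^2\sum_{j<2N}4^j\le7\Lambda$. For large $N$, therefore,
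\begin{equation}\label{eq:mass}
\pi(j<2N)\le\frac1{2N},\qquad p:=\pi(x^\pm)\ge\frac1{25N\,2^{8N}}\ge2^{-9N}.
\end{equation}

Let $Q$ be the generator and $\sigma$ the hitting time of level $2N$. The function $V=2^{2N-j}$ satisfies $QV\le-(N/4)V$ below level $2N$. By optional stopping, from any state,
\begin{equation}\label{eq:hit}
\E\,e^{N\sigma/4}\le4^N .
\end{equation}

\medskip\noindent
{\bf (B) There is only one slow mode.} The rates and $\pi$ are invariant under permutations within each pool, and under the involution $(b,U^+,U^-)\mapsto(-b,U^-,U^+)$. Let $\cH\subset L^2(\pi)$ be the space of functions that are invariant under these permutations and change sign under the involution. Then $Q$ is self-adjoint on $\cH$.

On level $2N$, every function in $\cH$ is a multiple of $b$. So the functions in $\cH$ that vanish on level $2N$ form a subspace of codimension one. By~\eqref{eq:hit}, every eigenvalue of $-Q$ killed at level $2N$ is at least $N/4$. Hence $\langle f,-Qf\rangle\ge(N/4)\|f\|^2$ on that subspace. By the min-max principle, all eigenvalues of $-Q$ on $\cH$ except the smallest, counted with multiplicity, are at least $N/4$.

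The function $b$ belongs to $\cH$ and has norm $1$. By~\eqref{eq:mass}, $\langle b,-Qb\rangle\le2\pi(j<2N)\le1/N$. So the smallest eigenvalue $\lambda_\alpha$ lies in $[0,1/N]$ and is simple. Its eigenfunction $\psi_\alpha$ cannot vanish on level $2N$, and we normalize it to equal $b$ there. By simplicity, $\psi_\alpha$ is continuous in $\alpha\in[0,1]$. Optional stopping, justified by~\eqref{eq:hit}, gives
\begin{equation}\label{eq:psi}
\psi_\alpha(x^+)=\E_{x^+}\bigl[e^{\lambda_\alpha\sigma}\,b_\sigma\bigr].
\end{equation}

\medskip\noindent
{\bf (C) Tuning $\alpha$.} For $\alpha=0$ the bit $b$ never changes, so $\psi_0=b$ and $\psi_0(x^+)=1$. We show that $\psi_1(x^+)<0$ for large $N$.

Let $\alpha=1$. The first jump from $x^+$ leads to level $1$ on track $+1$, with $b=+1$. From there, consider the auxiliary chain in which moves from level $1$ to level $0$ are suppressed. The ratio of downward to upward rates is at most $1/4$, so this chain returns from level $2$ to level $1$ before time $\sigma$ with probability at most $1/4$. Its expected time at level $1$ before $\sigma$ is thus at most $4/(3N)$. The suppressed move has rate at most $1/4$. Hence the two chains can be coupled to agree until $\sigma$ with probability $1-O(1/N)$.

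In the auxiliary chain, until time $\sigma$, the level and the bit $b$ evolve independently. The bit is a two-state chain with rates $1$ and $1/9$. Therefore
\[
\E\,b_\sigma=-\tfrac45+\tfrac95\,\E\,e^{-10\sigma/9}.
\]
The total time spent at level $j$ before the first move to level $j+1$ is exponential with rate $a_j$, and these times are independent. So
\[
\E\,e^{-10\sigma/9}\le\E\,e^{-\sigma}\le\prod_{j=1}^{2N-1}\frac{a_j}{a_j+1}=\frac{N+1}{2N}\cdot\frac{N+1}{2N+1}=\frac14+o(1).
\]
For the original chain this gives $\E_{x^+}b_\sigma\le-7/20+o(1)$. By Jensen's inequality and~\eqref{eq:hit}, $\E_{x^+}e^{\lambda_1\sigma}\le4^{4/N}=1+o(1)$. Now~\eqref{eq:psi} yields $\psi_1(x^+)\le-7/20+o(1)$.

By the intermediate value theorem, there is $\alpha\in(0,1)$ with $\psi_\alpha(x^+)=0$. Fix this $\alpha$.

\medskip\noindent
{\bf (D) Conclusion.} The function $\varphi=(1_{x^+}-1_{x^-})/p$ lies in $\cH$. It satisfies $\|\varphi\|^2=2/p$ and $\langle\varphi,\psi_\alpha\rangle=2\psi_\alpha(x^+)=0$. By reversibility, $P_t\varphi$ is the density of $P_t(x^+,\cdot)-P_t(x^-,\cdot)$ with respect to $\pi$. By (B) and~\eqref{eq:mass}, the total variation distance is at most
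\[
\tfrac12\|P_t\varphi\|\le\tfrac12\sqrt{2/p}\;e^{-Nt/4}\le2^{9N/2}e^{-Nt/4}.
\]
Since $(9/2)\log2<25/8$, this implies~\eqref{eq:tv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with an observation common to the three parts. Suppose that a finite chain has two states of stationary mass $p$ each, whose laws at every time $t\ge h$ are within total variation distance $1/(2M)$. On a star with $M$ leaves at depth at least $h$, the two joint laws of the leaves are within distance $1/2$. So every estimator of the root errs with probability at least $p/2$.

Now run $G$ independent copies of the chain. The posterior law of the root is a product over the copies, so the optimal success probabilities multiply. Every estimator of all $G$ root states thus succeeds with probability at most
\begin{equation}\label{eq:prod}
(1-p/2)^G\le e^{-Gp/2}.
\end{equation}

\paragraph{Part (a)}
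Use Proposition~\ref{prop:gadget} with $N=\lfloor(\log_2n)/36\rfloor$, so that $p\ge n^{-1/4}$. Take $G=\lfloor n/(4N+1)\rfloor$ copies. Write the bits as the letters $A$ and $C$, and pad to length $n$ with sites that never change. By~\eqref{eq:tv}, the bound~\eqref{eq:prod} applies when $M\le e^{Nh/8}/2$. This includes $M\le n^{ch}$ for small $c$. For large $n$ we have $Gp/2\ge n^{1/5}$.

\paragraph{Part (b)}
The length of a run of $k$ equal letters can change at rate $k$ while each letter mutates at rate at most $1$. Storing bits in run lengths therefore speeds up the chain by a factor of order $L$.

Keep $N$ as in (a). Put $k=\lfloor L/2\rfloor$, $r=\lceil\log_2n\rceil$ and $G=\lfloor n/((4N+1)L)\rfloor$. List the bits of the $G$ copies as $\xi_1,\xi_2,\ldots\in\{0,1\}$, and choose distinct words $\beta_i\in\{C,G\}^r$. Encode the state as the concatenation of the segments
\[
T\,\beta_i\,T\,A^{k+\xi_i}.
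\]
For large $n$ we have $L\ge k+2r+4$. So each segment has length at most $L$, and the total length is at most $n$. Moreover, every word of length $L$ in the sequence contains a complete tag $T\beta_iT$. Each tag occurs only once, so $R_L=0$.

Multiply all rates by $k$. A jump now inserts or deletes one $A$ in one run, at rate at most $k$. Spread this rate evenly over the $k+1$ gaps or letters at which the edit can be made. The result is a reversible model with single-letter mutations.

To check Assumption~\ref{a:rate}, fix an occurrence of a word $w$. If it does not contain a given run of $A$'s entirely, an edit of that run can be placed outside the occurrence, and $w$ survives. The occurrence contains at most $|w|/k$ entire runs. So $w$ is lost at rate at most $|w|$.

Since $kh\ge hL/3\ge25$, the bound~\eqref{eq:prod} applies when $M\le e^{Nkh/8}/2$. This includes $M\le n^{chL}$. As $L\le\sqrt n$, we again have $Gp/2\ge n^{1/5}$ for large $n$.

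\paragraph{Part (c)}
Without reversibility, the chain can be returned to its special states often, and so $N$ can be much larger. Let $N=\lfloor n^{1/3}\rfloor$. Use a bit $b$ and two pools as before, together with one more bit, the \emph{flag}. The chain repeats the following cycle, which starts at $x^+$ or $x^-$ with the flag off.
\begin{enumerate}
\item The pools move up track $m$, where $m$ is the initial value of $b$. Moves occur at total rate $N$, and each changes a uniformly chosen eligible zero. At each move after the first, if $b=m$, then $b$ also flips with probability $\kappa$, where $(1-\kappa)^{2N-1}=1/2$.
\item At level $2N$, the flag turns on at rate $1$.
\item While the flag is on, each one in the pools becomes a zero at rate $1$. When none is left, the flag turns off at rate $1$.
\end{enumerate}
This is a Markov chain, because during the first phase $m$ can be read from the pools. There are always more than $N$ eligible zeros in that phase, and $\kappa\le1/N$. So every bit changes at rate at most $1$.

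The time $\sigma$ needed to reach level $2N$ is a sum of $2N$ independent exponential variables of rate $N$. At time $\sigma$, the bit $b$ is uniform and each pool is uniform among words of weight $N$. These are independent of each other and of $\sigma$, for both starting states. So the chains from $x^+$ and $x^-$ can be coupled to agree from time $\sigma$ onward. Since $\P[\sigma>t]\le4^Ne^{-Nt/2}$, inequality~\eqref{eq:tv} holds.

A cycle has mean duration $O(\log N)$ and spends mean time $1/N$ in its starting state. By symmetry, $p=\pi(x^\pm)=\Omega(1/(N\log N))$. Take $G=\lfloor n/(4N+2)\rfloor$ copies and encode them as in (a). Then $Gp=\Omega(n^{1/3}/\log n)$, and~\eqref{eq:prod} applies when $M\le e^{Nh/8}/2$. \qed

\section{Discussion}\label{sec:disc}

Under dense taxon sampling, exact ancestral reconstruction does not require independent sites, an alignment, or a tractable likelihood. For a stationary root, it is enough to have reversibility, bounded mutation rates and the absence of long repeats. With staggered sampling dates, the fitness function need not be known. In the ranges covered by Theorem~\ref{thm:lower}, knowing it improves the worst-case exponent by at most a constant factor.

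The results also quantify the cost of indels. For large fixed $h$, polynomially many lineages suffice under every reversible substitution model with bounded rates. With indels, $n^{\Omega(\log n)}$ can be necessary even when all repeats have logarithmic length.

There are limitations. Our constants are large, and the extrapolation weights require accurate depths, so we make no claim about practical performance. The models in Theorem~\ref{thm:lower} forbid many mutations and do not satisfy Assumption~\ref{a:sel}. We do not know whether polynomially many lineages give exact recovery in the setting of Corollary~\ref{cor}. Nor do we know whether the number of lineages in Theorem~\ref{thm:approx} can be made independent of $n$, as it is for the per-site error in Theorem~\ref{thm:exact}(a).

\appendix

\section{Some properties of the stationary distribution}\label{sec:app}

\begin{lemma}[Repeats under bounded selection]\label{lem:repeats}
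Suppose that Assumption~\ref{a:sel} holds and that the mean length is at most $n$, where $n\ge3$. Let $X$ have law $\pi$.
\begin{enumerate}
\item[(a)] If $L\ge5\log n/\log(1/\theta)$, then $R_L\le2/n$.
\item[(b)] Let $d=\lceil\log n\rceil$ and $g=Kd$, with $K\ge12$ large enough in terms of $\theta$. With probability at least $1-2/n$, any two substrings of $X$ with lengths in $[g-2d,g+2d]$ and edit distance at most $4d$ start at most $4d$ positions apart.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality, $|X|\le n^2$ except with probability at most $1/n$. Condition on such a length. By averaging, Assumption~\ref{a:sel} still holds when we condition only on the preceding letters. Suppose we are given $k$ pairs of positions $i<i'$, with all the $i'$ distinct. Exposing the letters from left to right shows that $X_i=X_{i'}$ holds for all these pairs with probability at most $\theta^k$.

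For (a), there are at most $n^4$ pairs of starting positions, and $n^4\theta^L\le1/n$.

For (b), there are at most $n^8\le e^{8d}$ pairs of intervals. Fix a pair with lengths in the given range and starting points more than $4d$ apart. An alignment of cost at most $4d$ discards at most $4d$ positions from each interval. It matches the remaining positions in order, with equal letters. The discarded sets can be chosen in at most $(eK/2)^{8d}$ ways.

Each choice leaves at least $g-6d$ matched pairs. In every pair, the position taken from the later interval is the larger one, because the alignment changes offsets by at most $4d$. The probability of a violation is therefore at most
\[
\bigl(e^8\,(eK/2)^8\,\theta^{K-6}\bigr)^d .
\]
For large $K$ this is at most $e^{-d}\le1/n$.
\end{proof}

\section{Notation}

\begin{center}
\begin{tabular}{ll}
$\cS,\ q,\ P_t,\ \pi$ & state space, rates, transition operator, stationary law\\
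$n$ & sequence length, or a bound on the mean length\\
$R_L$ & stationary probability of a repeated word of length $L$\\
$M,\ J$ & number of lineages, number of sampled depths per lineage\\
$h,\ \delta,\ B$ & depth scale, spacing constant, and $B=4e/\delta$\\
$s,\ z_i$ & depth by which lineages separate, and their ancestors at that depth\\
$\tau$ & time after depth $s$ to which we extrapolate\\
$\mu,\ \hmu$ & average law at depth $s+\tau$ given the $X_{z_i}$, and its estimate~\eqref{eq:hmu}\\
$\varepsilon(\tau)$ & mean-square error factor in~\eqref{eq:eps}
\end{tabular}
\end{center}

\end{document}
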